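# An Upper Bound Theorem for the Expected Number of Faces of LP-Polyhedra under Rotation Symmetry

Claude

*Autonomous unpublished manuscript*

*The uniform distribution on the sphere is the exact worst case for all face numbers and all $m>n\ge 3$*

AMS-Classification: 52B05, 52A22, 60D05, 90C05
Key-Words: Random Polytopes, Upper Bound Theorem, Linear Programming, Shadow Vertices

## Abstract

Let $m>n\ge3$, and let $\theta_1,\dots,\theta_m$ be independent and uniformly distributed on the unit sphere of $\mathbb R^n$. For fixed nonzero capacities $b_i$ of arbitrary signs put $X(b)=\{x\mid \theta_1^Tx\le b_1,\dots,\theta_m^Tx\le b_m\}$, and let $f_k$ count the faces of dimension $k$. We prove
$$E f_k(X(b))\le E f_k(X(1,\dots,1)),\qquad k=0,\dots,n-1,$$
with equality only if all capacities are equal and positive. Hence, among all distributions of the rotation symmetry model, the uniform distribution on the sphere maximizes every expected face number of the feasible polyhedron. It also does so for the convex hull of the random points. No constant factor is lost and no limit is taken.

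The result comes from a comparison theorem: moving the ratios of the capacities closer to one, while keeping their order, cannot decrease any expected $h$-number. Two further consequences are that the ball is extremal among radially nonincreasing densities, and that all expected face numbers are nondecreasing in $m$ for every log-concave rotation symmetric density.

For Borgwardt's number of shadow vertices we obtain less. Among distributions supported in the unit ball, the sphere is extremal up to an explicit additive term. This term decays exponentially in $m$ for each fixed distribution whose support reaches the sphere.

## 1 The size of a random polyhedron and the question of the worst distribution

In the rotation symmetry model (RSM) of linear programming, the vectors $a_1,\dots,a_m\in\mathbb R^n\setminus\{0\}$ are independent and have a common distribution $F$ which is invariant under rotations. The feasible polyhedron is
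$$X=\{x\mid a_1^Tx\le1,\dots,a_m^Tx\le 1\}.$$
Let $S$ be the number of vertices of its projection on a random two-dimensional plane. Borgwardt (1999) showed that $E^F_{m,n}(S)\le Const.\cdot n^2m^{1/(n-1)}$ for every $F$. The uniform distribution on the unit sphere $\omega_n$ attains this order as $m\to\infty$.

This suggests a question which estimates cannot answer. *Is the sphere really the worst distribution, for each pair $(m,n)$?* The question can be asked for shadow vertices, for all vertices, and for the faces of any dimension. It can also be asked for capacities of arbitrary signs, a case which Borgwardt names at the end of his paper as poorly understood.

For deterministic polyhedra the extremal problem for face numbers is solved by the Upper Bound Theorem of McMullen (1970). For random polyhedra, the results known to us concern special distributions or the limit $m\to\infty$. Buchta, Müller and Tichy (1985) treat the sphere, and Dwyer (1991) gives asymptotics for several classes of radial tails. Kabluchko, Thäle and Zaporozhets (2020) determine all expected face numbers in the beta and beta-prime families. The continuous Upper Bound Theorem of Wagner and Welzl (2001) concerns a different quantity, the probability that the convex hull contains a given point. We know of no earlier result that identifies the maximizing distribution for all face numbers.

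Throughout, $m>n\ge3$, and $\theta_1,\dots,\theta_m$ are independent and uniform on $\omega_n$. Put
$$X(b)=\{x\mid\theta_i^Tx\le b_i,\ i=1,\dots,m\},\qquad Y(b)=\operatorname{conv}(\theta_1/b_1,\dots,\theta_m/b_m),$$
where $Y(b)$ is used only for $b>0$. The RSM is recovered by choosing $b_i=1/\|a_i\|$ independently of the directions. We write $\mathbf 1=(1,\dots,1)$.

**Theorem 1.** *For every $b\in\mathbb R^m$ with nonzero entries and every $k\in\{0,\dots,n-1\}$,*
$$E f_k(X(b))\le E f_k(X(\mathbf 1)).\tag{1}$$
*Equality holds only if $b$ is a positive multiple of $\mathbf 1$. For $b>0$ we also have $E f_k(Y(b))\le E f_k(Y(\mathbf 1))$. In particular, the uniform distribution on $\omega_n$ maximizes all expected face numbers of $X$ and of $\operatorname{conv}(a_1,\dots,a_m)$ within the RSM.*

For $k=n-1$, (1) is obvious, because no restriction of $X(\mathbf 1)$ is redundant. For vertices it is a statement about averages only. If $n\ge4$ and the directions are fixed, then unequal capacities may produce more vertices than equal ones. In the language of triangulations, (1) says that the Delaunay triangulation of random points on a sphere is on average the largest of all regular triangulations with independently chosen weights.

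We prove a finer statement. Let $\mathcal N(b)$ be the family of those sets $J\subset\{1,\dots,m\}$, $|J|\le n$, whose restrictions are simultaneously active at some point of $X(b)$. Almost surely $X(b)$ is simple or empty, and its $k$-faces correspond to the members of size $n-k$. The $h$-numbers are defined by the first of the following equations, and the second is equivalent to it:
$$\sum_{j=0}^n h_jz^j=\sum_{J\in\mathcal N(b)}z^{|J|}(1-z)^{n-|J|},\qquad f_k=\sum_{j=0}^n\binom{n-j}{k}h_j.\tag{2}$$
The $h$-numbers of $Y(b)$ are defined in the same way from the index sets of its proper faces, including $\emptyset$. In both cases the face numbers are nonnegative combinations of the $h$-numbers.

**Definition 1.** We write $b\preceq b'$ if, after a common renumbering, both vectors are nondecreasing and
$$D_{il}:=b_i'b_l-b_ib_l'\ge0\qquad\text{for all } i<l.$$

For positive vectors this says that $1\le b_l'/b_i'\le b_l/b_i$. Every real vector satisfies $b\preceq\mathbf 1$.

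**Theorem 2.** *Let $b\preceq b'$ have nonzero entries, and suppose that no vector on the segment $[b,b']$ has more than $n$ zero entries.*

*(a) $Eh_j(X(b))\le Eh_j(X(b'))$ for all $j$. For every $\ell$, the same inequality holds for the number of basic solutions that violate at most $\ell$ restrictions.*

*(b) If $b,b'>0$, then also $Eh_j(Y(b))\le Eh_j(Y(b'))$ for all $j$.*

Shadow vertices are harder, since each vertex then carries a spherical angle as its weight. Let $G(h)=P(a_1^Te\le h)$, $e\in\omega_n$, be the marginal distribution function of $F$.

**Theorem 3.** *For every RSM-distribution $F$ supported in the unit ball,*
$$E^F_{m,n}(S)\le E^{\omega_n}_{m,n}(S)+(n+1)\binom m{n+1}\,G\!\left(\frac1{\sqrt{n-1}}\right)^{m-n-1}.\tag{3}$$

The last term is small already in moderate dimensions. Suppose, for instance, that $n\ge10$ and $P(\|a_1\|\ge\frac12)\ge\frac12$. Then $G(1/\sqrt{n-1})$ is bounded away from $1$. So the term is at most $e^{-cm}$ for $m\ge Cn$, with absolute constants $c,C>0$. We have not been able to remove it.

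The proofs move the capacities continuously and record the changes of the polyhedron. The description of these changes as flips is classical, see McMullen (1993), and continuous motion is a standard tool for $h$-numbers and levels, see Welzl (2001). The new step is to split the *expected* effect of the flips into contributions of pairs of restrictions. Each pair contribution has a definite sign if the $h$-numbers are evaluated in the direction of the point where the flip occurs.

## 2 Basics: moving the capacities

Let $b,b'$ be as in Theorem 2, numbered as in Definition 1. Put $\dot b=b'-b$ and $b(t)=b+t\dot b$. An *event* is a triple $(I,x,t)$ with $|I|=n+1$, $t\in[0,1]$ and
$$\theta_i^Tx=b_i(t)\qquad\text{for all } i\in I.\tag{4}$$
It is *feasible* if $x\in X(b(t))$. By the assumption on zero entries, $x\neq0$. Almost surely any $n$ directions are linearly independent, no event has $t\in\{0,1\}$, and no restriction outside $I$ is active at an event.

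For an event, let $\sum_{i\in I}\lambda_i\theta_i=0$ be the linear dependence normalized by $|\lambda_i|=|\det\theta_{I\setminus i}|$. The affine function $\lambda^Tb(\cdot)$ vanishes at $t$ but not at $0$. So each $I$ produces at most one event, and we can fix the sign of $\lambda$ by $\lambda^T\dot b>0$. Put
$$P=\{i\mid\lambda_i>0\},\qquad Q=\{i\mid\lambda_i<0\}.$$

**Lemma 1.** *The family $\mathcal N(b(t))$ changes only through feasible events. Such an event adds the sets $J$ with $Q\subset J\subsetneq I$ and removes the sets $J$ with $P\subset J\subsetneq I$.*

*Proof.* Fix $J$. The pairs $(x',t')$ with $t'\in[0,1]$, $x'\in X(b(t'))$ and $J$ active form a pointed polyhedron. Its projection on the time axis is a closed interval. An endpoint in $(0,1)$ is attained at a vertex of this polyhedron, hence at a feasible event with $I\supset J$.

Consider such an event $(I,x,t)$. The slacks $s_i=b_i(t')-\theta_i^Tx'$, $i\in I$, are affine coordinates for $(x',t')$, and
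$$\lambda^Ts=(t'-t)\,\lambda^T\dot b.$$
Suppose $Q\subset J$. Then $s\ge0$ and $s_J=0$ force $t'\ge t$, with equality only for $s=0$. So $t$ is the left endpoint, and no other event is responsible for it. If $Q\not\subset J$, a small increase of $s_i$ for some $i\in Q\setminus J$ gives a feasible pair with $t'<t$. The right endpoint is treated in the same way with $P$. $\square$

In particular, the vertex $I\setminus i$ appears if $\lambda_i>0$ and disappears if $\lambda_i<0$. We shall therefore meet sums
$$\Delta_U(I,x,t)=\sum_{i\in I}\operatorname{sign}(\lambda_i)\,U(\theta_{I\setminus i};e),\qquad e=x/\|x\|.$$
Here the *weight* $U$ is a bounded, measurable, rotation invariant function of an unordered basis and a unit vector.

Fix $e\in\omega_n$. We call $\theta^Te$ the *height* of $\theta$. Let $R$ be a set of $n-1$ indices. Choose $\theta_k$, $k\in R$, and $\theta$ independently and uniformly among the unit vectors with prescribed heights $y_k$ and $y$ in $(-1,1)$. Let $\gamma$ be the coefficient of $\theta$ when $e$ is written in the basis $(\theta_R,\theta)$. Define
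$$T_U(y_R;y)=E\big[\,|\det(\theta_R,e)|\cdot\operatorname{sign}(\gamma)\cdot U(\theta_R,\theta;e)\big].\tag{5}$$
Finally, let $g$ be the density of the height of a uniform point of $\omega_n$.

**Proposition 1.** *Let events be selected by a rule that depends only on $I,x,t$ and on the $\theta_k$ with $k\notin I$. Let $p_I(x,t)$ be the probability of selection. With $y_i=b_i(t)/\|x\|$,*
$$E\sum_{\text{selected}}\Delta_U=\sum_I\int_0^1\!\!\int_{\mathbb R^n}\frac{p_I(x,t)\prod_{i\in I}g(y_i)}{\|x\|^{n+2}}\sum_{\substack{i,l\in I\\ i<l}}D_{il}\Big[T_U(y_{I\setminus\{i,l\}};y_l)-T_U(y_{I\setminus\{i,l\}};y_i)\Big]\,dx\,dt.\tag{6}$$

*Proof.* Fix $I$. The equations (4) can be solved either for $(x,t)$ or for the heights of the $\theta_i$. Their Jacobian with respect to $(x,t)$ has absolute value $\lambda^T\dot b$. The density of $\theta_i^Tx$ at $b_i(t)$ is $g(y_i)/\|x\|$. The coarea formula (the Kac–Rice formula for a linear system) shows that $I$ contributes
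$$\int_0^1\!\!\int_{\mathbb R^n}p_I(x,t)\prod_{i\in I}\frac{g(y_i)}{\|x\|}\cdot E\big[(\lambda^T\dot b)\,\Delta_U\ \big|\ \theta_i^Te=y_i,\ i\in I\big]\,dx\,dt.\tag{7}$$
Under this conditioning the $\theta_i$ are independent and uniform at their heights.

Consider the summand $i$ of $\Delta_U$. Write $\theta_i=\sum_{l\ne i}\mu_l\theta_l$, so that $\mu_l=-\lambda_l/\lambda_i$. Then
$$(\lambda^T\dot b)\operatorname{sign}(\lambda_i)=|\det\theta_{I\setminus i}|\Big(\dot b_i-\sum_{l\neq i}\mu_l\dot b_l\Big).$$
This expression is affine in $\theta_i$, and $U(\theta_{I\setminus i};e)$ does not involve $\theta_i$. We may therefore replace $\theta_i$ by its conditional mean $y_ie$.

Write $e=\sum_{l\ne i}\gamma_l\theta_l$. Taking the scalar product with $x$ gives $\|x\|=\sum_l\gamma_lb_l(t)$. So the bracket turns into
$$\dot b_i-y_i\sum_{l\ne i}\gamma_l\dot b_l=\frac1{\|x\|}\sum_{l\ne i}\gamma_l\big(\dot b_ib_l(t)-b_i(t)\dot b_l\big)=\frac1{\|x\|}\sum_{l\ne i}\gamma_lD_{il}.$$
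By Cramer's rule, $|\det\theta_{I\setminus i}|\,\gamma_l=|\det(\theta_{I\setminus\{i,l\}},e)|\operatorname{sign}(\gamma_l)$. Hence the conditional expectation in (7) equals
$$\frac1{\|x\|}\sum_{i\ne l}D_{il}\,T_U(y_{I\setminus\{i,l\}};y_l).$$
Since $D_{li}=-D_{il}$, formula (6) follows. $\square$

For $i<l$ we have $D_{il}\ge0$ and $y_i\le y_l$. Thus (6) is nonnegative as soon as $T_U(y_R;y)$ is nondecreasing in $y$. The number $m$ and the distribution have disappeared from this condition.

## 3 Pointwise comparison for the h-numbers

For a basis $\theta_J$, let $\nu(\theta_J;e)$ be the number of negative coordinates of $e$ in that basis.

**Lemma 2.** *Almost surely, a feasible event changes $\sum_jh_jz^j$ by*
$$\sum_{i\in I}\operatorname{sign}(\lambda_i)\,z^{\nu(\theta_{I\setminus i};e)},\qquad e=x/\|x\|.$$

*Proof.* By Lemma 1, (2) and the binomial theorem, the change is $(z^{|Q|}-z^{|P|})/(1-z)$.

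Under the conditioning in (7), any $n-1$ of the $\theta_i$ almost surely form a basis together with $e$. By the coarea formula the same holds almost surely at every event.

Choose a representation $e=\sum_{i\in I}\gamma_i\theta_i$. Let $v$ run from $-\infty$ to $\infty$, and count the negative entries of $\gamma+v\lambda$. The count starts at $|P|$ and ends at $|Q|$. The entries vanish one at a time. When entry $i$ vanishes, exactly $\nu_i=\nu(\theta_{I\setminus i};e)$ of the others are negative. The count then passes from $\nu_i+1$ to $\nu_i$ if $\lambda_i>0$, and from $\nu_i$ to $\nu_i+1$ otherwise. Telescoping gives
$$z^{|Q|}-z^{|P|}=(1-z)\sum_{i\in I}\operatorname{sign}(\lambda_i)z^{\nu_i}.\qquad\square$$

This is the familiar count of $h$-numbers by means of an objective function, and any generic vector could take the place of $e$. The next lemma shows why we let the vector depend on the event.

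**Lemma 3.** *Let $U_j$ be the indicator of $\nu=j$. For $y<y'$ the difference $T_{U_j}(y_R;y')-T_{U_j}(y_R;y)$ is nonnegative. It does not change when $j$ is replaced by $n-j$.*

*Proof.* Fix $\theta_R$ and a unit vector $u\perp e$, and let $\theta=ye+\sqrt{1-y^2}\,u$. Write $u=\mu_0e+\sum_{k\in R}\mu_k\theta_k$. Then
$$\Big(\frac y{\sqrt{1-y^2}}+\mu_0\Big)e=\frac\theta{\sqrt{1-y^2}}-\sum_{k\in R}\mu_k\theta_k.$$
Let $a$ be the number of $k\in R$ with $\mu_k>0$. It does not depend on $y$. We read off
$$\operatorname{sign}(\gamma)\,z^{\nu(\theta_R,\theta;e)}=\begin{cases}-z^{\,n-a}&\text{if } y/\sqrt{1-y^2}<-\mu_0,\\[2pt] \ \ z^{\,a}&\text{if } y/\sqrt{1-y^2}>-\mu_0.\end{cases}$$
As $y$ grows, this polynomial makes a single jump, of size $z^a+z^{n-a}$. The factor $|\det(\theta_R,e)|$ in (5) is independent of $y$. Averaging over $\theta_R$ and $u$ proves both claims. $\square$

## 4 Insertion into the integral

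*Proof of Theorem 2(a).* Select the feasible events. By Lemma 2, the left side of (6) with $U=U_j$ is $Eh_j(X(b'))-Eh_j(X(b))$. By Lemma 3, the right side is nonnegative.

For the second claim, note that at any event the basic solution $I\setminus i$ begins to satisfy restriction $i$ if $\lambda_i>0$, and begins to violate it if $\lambda_i<0$. This affects our count exactly when $x$ violates $\ell$ of the restrictions outside $I$. Select these events and apply (6) with $U=\sum_jU_j=1$. $\square$

*Proof of Theorem 2(b).* Let $\mathcal C$ be the family of sets $J$ for which some $x\neq0$ satisfies $\theta_i^Tx\le0$ for all $i$, with equality on $J$. It does not depend on $b$.

A set $J$ spans a proper face of $Y(b)$ if and only if some $(x,s)\ne0$ satisfies $\theta_i^Tx\le sb_i$ for all $i$, with equality on $J$. The cases $s>0$, $s<0$ and $s=0$ give $\mathcal N(b)$, $\mathcal N(-b)$ and $\mathcal C$.

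By general position, the witness for $J\in\mathcal C$ can be chosen with strict inequalities outside $J$. Perturbing it shows that $J$ lies in both of the other families. Conversely, the sum of two witnesses with $s=1$ and $s=-1$ is a witness for $\mathcal C$. It is nonzero because $m>n$ restrictions cannot all be active. So $\mathcal C=\mathcal N(b)\cap\mathcal N(-b)$, and
$$h_j(Y(b))=h_j(X(b))+h_j(X(-b))-h_j(\mathcal C).\tag{8}$$

Apply (6) also to the motion from $-b$ to $-b'$. Its derivation did not use the order of the entries. The numbers $D_{il}$ and $g(y_i)$ remain the same. Replacing all directions by their negatives shows that
$$T_{U_j}(-y_R;-y)=-T_{U_{n-j}}(y_R;y).$$
By the symmetry in Lemma 3, each square bracket in (6) just changes its sign.

Let $G_0$ be the distribution function of $g$. By (8), $Eh_j(Y(b'))-Eh_j(Y(b))$ is the right side of (6) with $p_I$ replaced by
$$\prod_{k\notin I}G_0(y_k)-\prod_{k\notin I}\big(1-G_0(y_k)\big).$$
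This factor is nonnegative, since all $y_k$ are positive. $\square$

*Proof of Theorem 1.* If the entries of $b$ are distinct, Theorem 2 applies with $b'=\mathbf 1$. For any $b$ with nonzero entries, the families $\mathcal N(\pm b)$ are almost surely locally constant in $b$. So the expectations are continuous there, and the inequalities hold in general.

Suppose that equality holds in (1). In (2), both $h_0$ and $h_1$ have positive coefficients in $f_k$. Hence equality holds for their expectations, and therefore for that of $f_{n-1}=nh_0+h_1$. So almost surely all $m$ restrictions define facets of $X(b)$.

Assume $b_i<b_l$. With positive probability, $\theta_l$ is a positive combination of $\theta_i$ and $n-1$ other directions, with first coefficient close to $1$ and the others close to $0$. Restriction $l$ is then redundant. So $b$ is constant. A negative constant is impossible, since $X(b)$ would be empty with positive probability. $\square$

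## 5 A refined comparison for spherical angles

Let $W$ denote the normalized spherical angle of a cone spanned by $n-1$ vectors, measured in its linear hull. By formula (32) of Borgwardt (1999), a vertex with basis $J$ is a shadow vertex with probability
$$U^*(\theta_J)=\sum_{j\in J}W(\theta_{J\setminus j})\le1.$$
Unlike $U_j$, this weight varies continuously when $\theta$ moves along a meridian. We have to average before a sign appears.

**Proposition 2.** *If $y_k\ge1/\sqrt{n-1}$ for all $k\in R$, then $T_{U^*}(y_R;y)$ is nondecreasing for $y\in(0,1)$.*

We use the notation
$$N=n-2,\qquad H(\beta)=\int_0^\beta\sin^{N-1}\varphi\,d\varphi,\qquad \psi(\beta)=\frac{H(\beta)}{\sin^{N-1}\beta}.$$
The following two lemmas are proved in the Appendix.

**Lemma 4.** *Let $K\ge0$ be bounded and nonincreasing on $[0,\infty]$. Let $\delta>0$, and let $Z$ be a bounded rotation symmetric random vector in the plane. Then*
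$$E\Big[(\delta+\rho Z_1)\,K\Big(\frac{|\rho Z_2|}{|\delta+\rho Z_1|}\Big)\Big]$$
*is a nonnegative, nonincreasing function of $\rho\ge0$.*

**Lemma 5.** *Let $e,w\in\omega_n$ with $0<w^Te<1$. For $\theta\in\omega_n$ let $\beta$ be the angle between $\theta$ and $w$. Let $\chi$ be the angle between the projections of $\theta$ and $e$ on $w^\perp$. If $\theta$ is uniform at height $\cos\alpha$ and $0<\chi_0\le\pi/2$, then*
$$A(\alpha)=E\big[\psi(\beta)\cos\chi\cdot 1\{|\cos\chi|\ge\cos\chi_0\}\big]$$
*is nonincreasing for $\alpha\in(0,\pi/2)$.*

*Proof of Proposition 2.* The summand $W(\theta_R)$ of $U^*(\theta_R,\theta)$ does not depend on $\theta$. Its contribution to (5) is nondecreasing, because $\operatorname{sign}(\gamma)$ is, by the proof of Lemma 3.

Now take $j\in R$, put $R'=R\setminus j$, and consider the summand $W(\theta_{R'},\theta)$. We keep $\theta_{R'}$ fixed. On the plane orthogonal to $\operatorname{lin}(\theta_{R'})$ choose orthonormal coordinates $(\xi_1,\xi_2)$ in which the projection of $e$ is $(s,0)$, with $0<s<1$. Let $r=(\xi_1(\theta)^2+\xi_2(\theta)^2)^{1/2}$.

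*Step 1: averaging over $\theta_j$.* The vector $\zeta=(-\xi_2(\theta),\xi_1(\theta))/r$ of this plane is a unit normal of $\operatorname{lin}(\theta_{R'},\theta)$. Up to a positive factor depending only on $\theta_{R'}$,
$$|\det(\theta_R,e)|\operatorname{sign}(\gamma)=\xi_2(\theta_j)\operatorname{sign}(\theta_j^T\zeta).\tag{9}$$
Define $\tau\in[0,\pi/2)$ by $\sin\tau=|\zeta^Te|=s|\xi_2(\theta)|/r$. The projection of $\zeta$ on $e^\perp$ has length $\cos\tau$, and the $\xi_2$-axis lies in $e^\perp$.

For $u$ uniform on the unit sphere of $e^\perp$ and a fixed unit vector $\bar\zeta\in e^\perp$ we have
$$E\big[u\operatorname{sign}(u^T\bar\zeta+a)\big]=C(n)\,(1-a^2)_+^{N/2}\,\bar\zeta.$$
So the mean of (9) over $\theta_j$ is a positive constant times $K\cdot\xi_1(\theta)/r$, where
$$K=(1+\tan^2\tau)^{1/2}\Big(1-\frac{y_j^2}{1-y_j^2}\tan^2\tau\Big)_+^{N/2}.\tag{10}$$
Our assumption means that $Ny_j^2/(1-y_j^2)\ge1$. Logarithmic differentiation then shows that $K$ is nonincreasing in $\tan^2\tau$. Hence $K$ is a nonincreasing function of $|\xi_2(\theta)/\xi_1(\theta)|$.

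*Step 2: dissecting the angle.* Proposition 1 of Borgwardt (1999), applied in the hyperplane $\operatorname{lin}(\theta_{R'},\theta)$, gives
$$W(\theta_{R'},\theta)=C(n)\int_{\operatorname{cone}(\theta_{R'})\cap\omega_n}r\,\frac{H(\beta)}{\sin^N\beta}\,dw,$$
where $\beta$ is the angle between $\theta$ and $w$. For $n=3$ the domain is a single point, and the formula says that $W$ is proportional to $\beta$. Every $w$ in the domain satisfies $0<w^Te<1$. It remains to show, for each such $w$, that
$$E\Big[\xi_1(\theta)\,K\,\frac{H(\beta)}{\sin^N\beta}\Big]\tag{11}$$
is nondecreasing in $y$.

*Step 3: averaging around $\operatorname{lin}(w,e)$.* Let $e'$ be the normalized projection of $e$ on $w^\perp$. Then
$$\theta=\cos\beta\,w+\sin\beta\,(\cos\chi\,e'+\sin\chi\,v),$$
where $v$ is uniform on the unit sphere of $\operatorname{lin}(w,e)^\perp$ and independent of $(\beta,\chi)$. We have $\xi(w)=0$ and $\xi(e')=(s',0)$ with $0<s'\le1$.

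If $s'=1$, which is always so for $n=3$, then $\xi_1(v)=0$. Otherwise the vector $\big(\xi_1(v)/\sqrt{1-s'^2},\ \xi_2(v)\big)$ is rotation symmetric. Since $v$ and $-v$ have the same distribution, in both cases
$$E[\xi_1(\theta)K\mid\beta,\chi]=\sin\beta\,\cos\chi\cdot q(|\tan\chi|)$$
with a nonnegative, nonincreasing function $q$ that does not depend on $y$. This is immediate in the first case and is Lemma 4 in the second.

Thus (11) equals $E[\psi(\beta)\cos\chi\cdot q(|\tan\chi|)]$. This is a nonnegative mixture of the functions $A$ of Lemma 5, with $y=\cos\alpha$. $\square$

*Proof of Theorem 3.* Condition on $b_i=1/\|a_i\|\ge1$ and take $b'=\mathbf 1$. By Lemma 1, $E^{\omega_n}_{m,n}(S)-E^F_{m,n}(S)$ is the expected sum of $\Delta_{U^*}$ over the feasible events.

For events with $\|x\|\le\sqrt{n-1}$, all heights $b_i(t)/\|x\|$ are at least $1/\sqrt{n-1}$. By Propositions 1 and 2, their total contribution is nonnegative.

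Each of the $\binom m{n+1}$ sets $I$ produces at most one event, which is determined by the $a_i$ with $i\in I$. Moreover $|\Delta_{U^*}|\le n+1$. Since $b_k(t)\le b_k$, feasibility implies $a_k^Tx\le1$ for all $k\notin I$. If $\|x\|>\sqrt{n-1}$, this has probability at most $G(1/\sqrt{n-1})^{m-n-1}$. This proves (3). $\square$

## 6 Consequences and conclusions

For an RSM-distribution $F$ let $r_F(u)=\inf\{r\mid P(\|a_1\|>r)\le u\}$, $0<u<1$. In the first two corollaries, "face numbers" refers both to $X$ and to $\operatorname{conv}(a_1,\dots,a_m)$.

**Corollary 1.** *If $r_F/r_{F'}$ is nonincreasing, then no expected face number is larger under $F$ than under $F'$. In particular:*

*(a) Among radially nonincreasing densities, the uniform distribution on a ball maximizes all expected face numbers.*

*(b) If $\log\|a_1\|$ has a log-concave density, then multiplying the $a_i$ by i.i.d. positive factors, independent of the $a_i$, cannot increase any expected face number.*

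*Proof.* Take independent uniform $u_i\in(0,1)$, and put $b_i=1/r_F(u_i)$ and $b_i'=1/r_{F'}(u_i)$. Then $b\preceq b'$, and Theorem 2 applies.

In case (a), $P(\|a_1\|\le r)/r^n$ is nonincreasing in $r$. This is the hypothesis for $r_{F'}(u)=(1-u)^{1/n}$.

For (b) we use the following theorem of Lewis and Thompson (1981). Adding an independent variable to a variable with log-concave density does not decrease the distance between any two quantiles. $\square$

For example, a Gaussian vector is a uniform point of the ball times an independent factor. So the expected face numbers are ordered as sphere $\ge$ ball $\ge$ Gaussian $\ge$ any scale mixture of Gaussians.

Whether expected face numbers grow with the number of points is a well-known question, see Devillers et al. (2013). For several rotation symmetric families it was answered for facets by Bonnet et al. (2017). For all faces it was answered in the Gaussian case by Kabluchko and Thäle (2018), and in the beta and beta-prime cases by Kabluchko, Thäle and Zaporozhets (2020). Those proofs use explicit formulas, which are not needed here.

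**Corollary 2.** *Suppose that $P(\|a_1\|>e^v)$ is a log-concave function of $v$. Then all expected face numbers are nondecreasing in $m>n$. This applies to every log-concave rotation symmetric density.*

*Proof.* A log-concave rotation symmetric density $\varphi(\|a\|)$ has nonincreasing $\varphi$. So $e^{nv}\varphi(e^v)$ is log-concave, and so is its tail integral. This proves the last sentence.

By assumption, $\log r_F$ is a concave function of $\log u$. Let $u_1<\dots<u_{m+1}$ be uniform order statistics. The ratios $u_i/u_{m+1}$, $i\le m$, are the order statistics of a uniform sample of size $m$. Put
$$b_i'=1/r_F(u_i)\quad(i\le m+1),\qquad b_i=1/r_F(u_i/u_{m+1})\quad(i\le m),\qquad b_{m+1}=M.$$
Concavity gives $b\preceq b'$ for large $M$. Apply Theorem 2 and let $M\to\infty$. For large $M$ the last restriction removes no face of $X(b_1,\dots,b_m)$. This settles the claim for $X$.

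For the hull, the limit shows that a sample of size $m+1$ has on average at least as many faces as $\operatorname{conv}(0,a_1,\dots,a_m)$. Now write $b=(b_1,\dots,b_m)$, and let a subscript $k$ select the sets of size $k$. The numbers of $(k-1)$-faces of the hull with and without the origin are
$$|\mathcal N_k(b)|+|\mathcal C_{k-1}|\qquad\text{and}\qquad|\mathcal N_k(b)|+|\mathcal N_k(-b)|-|\mathcal C_k|.$$
So it remains to show that $E|\mathcal N_k(-b)|\le E(|\mathcal C_k|+|\mathcal C_{k-1}|)$.

Put $b^*=-(b_1,\dots,b_{m-1},Mb_m)$ with $M\ge1$. Then $-b\preceq b^*$, and hence $E|\mathcal N_k(-b)|\le E|\mathcal N_k(b^*)|$. The capacity vectors for which a given $J$ is active form a closed cone, and $b^*/M\to(0,\dots,0,-b_m)$. For large $M$, therefore, every $J\in\mathcal N(b^*)$ satisfies $J\setminus\{m\}\in\mathcal C$. This gives the required bound. $\square$

Theorem 1 also turns every formula for the sphere into a bound for all distributions and all independently chosen capacities. We state the simplest one. Put $c_k=\Gamma(k+1)/\big(2^{k+1}\Gamma(\frac k2+1)^2\big)$.

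**Corollary 3.** *For all $m>n\ge3$ and all $b$ with nonzero entries,*
$$Ef_0(X(b))\le\frac2n\cdot\frac{c_{(n-1)^2}}{c_{n-1}^{\,n-1}}\cdot m,$$
*and the factor in front of $m$ is best possible.*

*Proof.* By Theorem 1 we may take $b=\mathbf 1$. Let $h=1/\|x\|$ and $p=1-G_0(h)$. The coarea formula for $n$ active restrictions gives
$$Ef_0(X(\mathbf 1))=C(n)\binom mn\int_0^{1/2}(1-p)^{m-n}(1-h^2)^{(n-1)(n-2)/2}\,dp.$$
We have $p\ge\int_h^1yg(y)\,dy=C'(n)(1-h^2)^{(n-1)/2}$, and the ratio of the two sides tends to $1$ as $p\to0$. Also
$$\binom mn\int_0^1(1-p)^{m-n}p^{n-2}\,dp=\frac m{n(n-1)}.$$
Hence $Ef_0(X(\mathbf 1))/m$ is bounded by its limit for $m\to\infty$. The value of this limit is the stated factor, by Buchta, Müller and Tichy (1985). $\square$

For face numbers, the question of the worst rotation symmetric distribution is thus settled. For shadow vertices it is settled only up to the last term of (3), which is of no use for heavy-tailed distributions. That term arises at a single place: the function (10) is not monotone when $\theta_j$ is close to the equator. Whether $E^F_{m,n}(S)\le E^{\omega_n}_{m,n}(S)$ holds for all $F$ remains open, as does the corresponding question for projections of higher dimension.

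## APPENDIX

*Proof of Lemma 4.* By mixing, we may assume that $Z$ is uniform on the unit circle and that $K$ is the indicator of $[0,\tan\varphi]$, with $0<\varphi\le\pi/2$. We then integrate the first coordinate over those arcs of a circle, with centre $(\delta,0)$ and radius $\rho$, which lie in a double wedge of half-angle $\varphi$. The result is
$$\begin{cases}\delta&\text{for }\rho\le\delta\sin\varphi,\\[2pt] \delta-\frac2\pi\Big(\delta\arccos\frac{\delta\sin\varphi}\rho-\sin\varphi\sqrt{\rho^2-\delta^2\sin^2\varphi}\Big)&\text{for }\delta\sin\varphi\le\rho\le\delta,\\[2pt] \frac2\pi\,\delta\,(\varphi+\sin\varphi\cos\varphi)&\text{for }\rho\ge\delta.\end{cases}$$
This function is continuous and its last value is positive. In the middle range its derivative is
$$-\frac2\pi\cdot\frac{(\delta^2-\rho^2)\sin\varphi}{\rho\sqrt{\rho^2-\delta^2\sin^2\varphi}}\le0.\qquad\square$$

The proof of Lemma 5 needs two facts about $H$.

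**Lemma 6.** *(a) The function $\psi(\beta)\cot\beta=H(\beta)\cos\beta/\sin^N\beta$ is nonincreasing on $(0,\pi)$.*

*(b) Let $0\le d\le a$ and $0<a<\pi/2$. Put $\beta_1=a-d$, $\beta_2=a+d$ and $\kappa=\sin d/\sin a$. Then*
$$\int_{\beta_1}^{\beta_2}\Big(H\sin\beta+\frac1N(H\cos\beta)'\Big)d\beta\le\kappa\,\big(H(\beta_1)+H(\beta_2)\big).\tag{12}$$

*Proof.* (a) On $[\pi/2,\pi)$ the function is nonpositive and its absolute value increases. For $\beta<\pi/2$, the substitution $\sin\varphi=v\sin\beta$ turns it into
$$\int_0^1v^{N-1}\big(1+(1-v^2)\tan^2\beta\big)^{-1/2}dv,$$
which is nonincreasing.

(b) For $N=1$, (12) reads $2\cos a\sin d\le2a\kappa$, which is true. Let $N\ge2$, and write $H_i=H(\beta_i)$ and $\Sigma=H_1+H_2$. The interval $[\cos\beta_2,\cos\beta_1]$ has midpoint $\bar c=\cos a\cos d>0$ and half-length $\kappa\sin^2a$. Therefore
$$\big[H\cos\beta\big]_{\beta_1}^{\beta_2}=\bar c\,(H_2-H_1)-\kappa\sin^2a\cdot\Sigma.$$
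The weight $(1-h^2)^{(N-2)/2}$ is not larger at $\bar c+v$ than at $\bar c-v$ for $v\ge0$. Hence
$$\int_{\beta_1}^{\beta_2}\cos\beta\,dH=\int_{\cos\beta_2}^{\cos\beta_1}h\,(1-h^2)^{(N-2)/2}\,dh\le\bar c\,(H_2-H_1).$$
By partial integration, the left side of (12) equals $\int\cos\beta\,dH-(1-\frac1N)[H\cos\beta]$. It is thus at most
$$\tfrac1N\,\bar c\,(H_2-H_1)+\big(1-\tfrac1N\big)\kappa\sin^2a\cdot\Sigma.$$
So it suffices to prove
$$\bar c\,\frac{H_2-H_1}{H_2+H_1}\le\kappa\,\big(1+(N-1)\cos^2a\big).\tag{13}$$

If $\beta_2\ge\pi/2$, then $\bar c\le\cos a\le\sin d\le\kappa$, and (13) follows. Otherwise we may assume $\beta_1>0$ by continuity, and (a) gives
$$\frac{H_2}{H_1}\le\frac{\tan\beta_2}{\tan\beta_1}\Big(\frac{\sin\beta_2}{\sin\beta_1}\Big)^{N-1}.$$
The function $\phi(v)=(v-1)/(v+1)$ is increasing and satisfies $\phi(vv')\le\phi(v)+\phi(v')$ for $v,v'\ge1$. Consequently
$$\frac{H_2-H_1}{H_2+H_1}\le\frac{\sin2d}{\sin2a}+(N-1)\frac{\tan d}{\tan a}=\kappa\Big(\frac{\cos d}{\cos a}+(N-1)\frac{\cos a}{\cos d}\Big).$$
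Multiplication by $\bar c$ yields (13). $\square$

*Proof of Lemma 5.* We may assume $\chi_0<\pi/2$, since the remaining case is a limit. Put $\eta=w^Te$. We describe both halves of the double cone $\{|\cos\chi|\ge\cos\chi_0\}$ by $\chi\in[0,\chi_0]$ and a signed angle $\beta\in(-\pi,\pi)$, and we extend $\psi$ as an odd function. The integrand is then $f=\psi(\beta)\cos\chi$. Up to a constant, the volume element of $\omega_n$ is $|\sin\beta|^N\sin^{N-1}\chi\,d\beta\,d\chi$. The height is
$$\theta^Te=\eta\cos\beta+c\sin\beta,\qquad c=\sqrt{1-\eta^2}\,\cos\chi.\tag{14}$$

The function $f$ is smooth except at $-w$, which lies outside the cap $\{\theta^Te\ge\cos\alpha\}$. From $\psi'=1-(N-1)\psi\cot\beta$ we obtain its spherical Laplacian:
$$\Delta f=\Big(\psi''+N\psi'\cot\beta-\frac{N\psi}{\sin^2\beta}\Big)\cos\chi=(\psi\cot\beta)'\cos\chi.$$

For fixed $\chi$, the cap is either missed or met in an interval $[\beta_0-\sigma,\beta_0+\sigma]$. Here $\beta_0,\sigma\in[0,\pi/2)$ are given by $\tan\beta_0=c/\eta$ and $\cos\sigma=\cos\alpha/\sqrt{\eta^2+c^2}$. The integral of an odd function over this interval equals its integral over
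$$[\beta_1,\beta_2]=[\,|\beta_0-\sigma|,\ \beta_0+\sigma\,]=\{\beta\in[0,\pi]\ :\ |\eta\cos\beta-\cos\alpha|\le c\sin\beta\}.$$
The last description shows that these intervals shrink as $\chi$ grows.

The function $A$ is continuous and piecewise differentiable. Multiply $A'(\alpha)$ by the area of the boundary of the cap. The result is the flux of $\nabla f$ through the part of this boundary inside the double cone, plus a term for the points which cross the wall $\chi=\chi_0$ as $\alpha$ grows. We apply the divergence theorem to the flux and obtain three terms. From now on, $\beta_0,\sigma,\beta_1,\beta_2$ refer to $\chi=\chi_0$.

1. *The integral of $\Delta f$ over the intersection of cap and double cone.* By Lemma 6(a) and the nesting of the intervals, it is at most
$$\frac{\sin^N\chi_0}N\int_{\beta_1}^{\beta_2}(\psi\cot\beta)'\sin^N\beta\,d\beta=\sin^N\chi_0\int_{\beta_1}^{\beta_2}\Big(\frac{(H\cos\beta)'}N-\frac{H\cos^2\beta}{\sin\beta}\Big)d\beta.$$

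2. *The negative of the flux through the wall.* The outer normal derivative there is $-\sin\chi_0\,\psi(\beta)/|\sin\beta|$. So this term equals
$$\sin^N\chi_0\int_{\beta_1}^{\beta_2}\frac H{\sin\beta}\,d\beta.$$

3. *The crossing term.* By (14), motion away from $e$ at unit speed changes $\chi$ at the rate $\sqrt{1-\eta^2}\sin\chi/(\sin\alpha\sin\beta)$. At both points $\beta=\beta_0\pm\sigma$ we have $|\partial\alpha/\partial\beta|=\sqrt{\eta^2+c^2}\,\sin\sigma/\sin\alpha$. So this term equals
$$-\sin^N\chi_0\cdot\frac{\sin\beta_0}{\sin\sigma}\,\big(H(\beta_1)+H(\beta_2)\big).$$

If the wall misses the cap, only the first term is present, and it is nonpositive. Otherwise, the first two terms add up to at most $\sin^N\chi_0$ times the left side of (12), with $a=\max(\beta_0,\sigma)$ and $d=\min(\beta_0,\sigma)$. Since $\sin\beta_0/\sin\sigma\ge\kappa$, Lemma 6(b) gives $A'(\alpha)\le0$. $\square$

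## References

Bonnet, G., J. Grote, D. Temesvari, C. Thäle, N. Turchi, F. Wespi (2017). Monotonicity of facet numbers of random convex hulls. *Journal of Mathematical Analysis and Applications* **455** 1351–1364.

Borgwardt, K.H. (1999). A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes. *Mathematics of Operations Research* **24** 544–603.

Buchta, C., J. Müller, R.F. Tichy (1985). Stochastical approximation of convex bodies. *Mathematische Annalen* **271** 225–235.

Devillers, O., M. Glisse, X. Goaoc, G. Moroz, M. Reitzner (2013). The monotonicity of $f$-vectors of random polytopes. *Electronic Communications in Probability* **18**, no. 23.

Dwyer, R.A. (1991). Convex hulls of samples from spherically symmetric distributions. *Discrete Applied Mathematics* **31** 113–132.

Kabluchko, Z., C. Thäle (2018). Monotonicity of expected $f$-vectors for projections of regular polytopes. *Proceedings of the American Mathematical Society* **146** 1295–1303.

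Kabluchko, Z., C. Thäle, D. Zaporozhets (2020). Beta polytopes and Poisson polyhedra: $f$-vectors and angles. *Advances in Mathematics* **374** 107333.

Lewis, T., J.W. Thompson (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* **18** 76–90.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* **17** 179–184.

McMullen, P. (1993). On simple polytopes. *Inventiones Mathematicae* **113** 419–444.

Wagner, U., E. Welzl (2001). A continuous analogue of the Upper Bound Theorem. *Discrete & Computational Geometry* **26** 205–219.

Welzl, E. (2001). Entering and leaving $j$-facets. *Discrete & Computational Geometry* **25** 351–364.
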